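\documentclass{article}

\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath, amsthm, amssymb}

\allowdisplaybreaks

\title{Sample Complexity of Learning Similarity Functions\\ for Nearest Neighbor Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Similarity function}

\newcommand{\x}{\mathbf{x}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\loo}{\hat{\mathcal{R}}}

\begin{document}
\maketitle

\begin{abstract}
Metrics and similarity functions are often learned in order to improve a $k$-nearest neighbor classifier, with the same examples used to choose the similarity and to vote.
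The guarantees available for learned similarities, including those of the $(\epsilon,\gamma,\tau)$-goodness framework, do not cover this classifier.
In this paper, we determine how many examples make its leave-one-out error a reliable learning objective.
For a family of similarities whose comparisons have VC dimension $V$, the worst-case answer is $V\min\{k,V\}$, at constant accuracy and up to logarithmic factors.
In particular, about $V^2$ examples suffice for all values of $k$ at once, with no assumption on the distribution or on the geometry.
The bound is attained by bilinear similarities in $\mathbb{R}^d$, where it reads $d^2\min\{k,d^2\}$, and by Mahalanobis distances when $k\le\sqrt d$.
\end{abstract}

\section{Introduction}

The accuracy of the $k$-nearest neighbor ($k$-NN) classifier depends on how objects are compared, and improving it is a standard goal of metric learning \citep{nca,lmnn}. The natural criterion is the leave-one-out error on the training set, or a surrogate of it. One would like to know that a similarity which scores well on this criterion yields an accurate classifier. For \emph{linear} classifiers, a link between similarity and risk is provided by the theory of $(\epsilon,\gamma,\tau)$-good similarity functions \citep{bbs}. \citet{nicolae} analyzed it through algorithmic robustness and proposed it as a guide for metric learning. Beyond the linear case, \citet{survey} describe generalization at the level of the classifier as largely open. The usual tools do not apply to $k$-NN, which has no fixed hypothesis class of bounded capacity and is not uniformly stable.

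In this paper, we answer this question for the leave-one-out error. Let $V$ be the VC dimension of the comparisons made by the candidate similarities. Ignoring logarithms, we show that $V\min\{k,V\}$ examples make this error an upper bound on the risk, up to any fixed accuracy, for all candidates simultaneously. With fewer examples, there may be a bilinear similarity with zero leave-one-out error and risk above $1/2$. Thus more neighbors make it easier to overfit the similarity, and this effect stops at $k=V$. The main step is a deviation inequality for unweighted votes that does not depend on the number of voters.

\section{Notations and Related Work}\label{sec:notations}

Let $\mathcal{S}=\{(\x_j,y_j)\}_{j=1}^n$ be an i.i.d.\ sample from a distribution $P$ over $\mathcal{X}\times\{-1,1\}$. A similarity is any function $K:\mathcal{X}\times\mathcal{X}\to\mathbb{R}$, not necessarily symmetric. For odd $k<n$, the $k$-NN classifier $f^{K,k}_{\mathcal{S}}$ ranks the examples by decreasing $K(\x,\x_j)$ and returns the majority label of the first $k$. Each example carries an independent uniform mark in $[0,1]$, and ties are broken by increasing mark. We write $h=(k+1)/2$ and $[m]=\{1,\dots,m\}$. The Euclidean and spectral norms are denoted by $\|\cdot\|_2$ and the Frobenius norm by $\|\cdot\|_{\mathcal F}$. The letters $C,c$ denote positive absolute constants that may change from line to line. We make the usual measurability assumptions.

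\begin{definition}\label{def:loo}
The risk and the leave-one-out error of $(K,k)$ are
\[
\risk(K,k)=\Pr_{(\x,y)\sim P}\big[f^{K,k}_{\mathcal S}(\x)\neq y\big],\qquad
\loo(K,k)=\frac1n\sum_{j=1}^n\one\big[f^{K,k}_{\mathcal S\setminus j}(\x_j)\neq y_j\big].
\]
\end{definition}

\begin{definition}\label{def:dim}
The comparison dimension of a family $\mathcal K$ of similarities is the VC dimension of the class of functions $(\x,\x',\x'')\mapsto\one[K(\x,\x')>K(\x,\x'')]$, $K\in\mathcal K$.
\end{definition}

This dimension measures only the freedom in choosing $K$. A single similarity has dimension $0$, however complicated its neighborhoods are.

Earlier guarantees for learned similarities concern pairwise losses or classifiers from a class of bounded capacity \citep{sllc,guo,nicolae,verma}. Earlier guarantees for $\loo$ concern a \emph{fixed} similarity. \citet{rogers} bounded the mean square of $\risk-\loo$ by $O(k/n)$, which is too weak for a union bound over a rich family. The exponential inequalities of \citet{dw}, \citet[Chapter~24]{dgl} and \citet{celisse} deteriorate with $k$ and involve a constant that is exponential in the dimension. The closest result is that of \citet{bax}, who obtain a dimension-free exponential bound of width $O(\sqrt{(k+\ln n)/n})$ for a different estimator. These exponential bounds say nothing when $k$ is of order $n$.

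Besides the Hoeffding and Chernoff bounds, we use four standard facts. Here and below, $\s$ is a vector of independent uniform signs.
\begin{enumerate}
\item[(F1)] A class of VC dimension $V$ induces at most $(N+1)^V$ patterns on $N$ points. For fixed $c_j\in\mathbb{R}$ and $\mathbf w_j\in\mathbb{R}^r$, the sets $\{j:c_j+\langle\mathbf w_j,\mathbf z\rangle\ge0\}$, $\mathbf z\in\mathbb{R}^r$, form a class of VC dimension at most $r$ \citep{wenocur,dgl}.
\item[(F2)] For any matrix $\mathbf M$ and $u>0$, $\Pr[\|\mathbf M\s\|_2>\|\mathbf M\|_{\mathcal F}+u\|\mathbf M\|_2]\le e^{-u^2/8}$ \citep[Theorem~6.10]{blm}.
\item[(F3)] Let unit vectors $\mathbf u_i\in\mathbb{R}^p$ and weights $c_i>0$ satisfy $\sum_ic_i\mathbf u_i\mathbf u_i^T=\mathbf I$. If $\boldsymbol\zeta\in\mathbb{R}^p$ and $Z\in\mathbb{R}$ are standard Gaussian and $f_i\ge0$, then $\E\prod_if_i(\langle\boldsymbol\zeta,\mathbf u_i\rangle)^{c_i}\le\prod_i(\E f_i(Z))^{c_i}$. This is the Gaussian form of the geometric Brascamp--Lieb inequality \citep{ball}.
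\item[(F4)] For $N\ge2$ and $0<\eta<1$, any $N$ unit vectors can be replaced by unit vectors in dimension $C\eta^{-2}\ln N$ while changing each inner product by at most $\eta$ \citep{jl}.
\end{enumerate}

\section{Consistency Guarantees}

In this section, we first study a combinatorial form of the problem and deduce from it a generalization bound. We then apply the bound to three usual similarities and show that it is tight.

Think of $m$ points of one class, where $s_j=1$ means that point $j$ is in the training set and $s_j=-1$ that it is a test point. A point is classified correctly when enough of its neighbors are in the training set. The next theorem bounds the advantage of training points over test points.

\begin{theorem}\label{theo:votes}
Let $m\ge2$, $h\ge1$, and $J_j\subseteq[m]\setminus\{j\}$ for $j\in[m]$. Define
\[
g_j=\one\big[\,|\{i\in J_j:s_i=1\}|\ge h\,\big],\qquad G=\sum_{j=1}^ms_jg_j .
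\]
For every $t\ge\ln m$, with probability at least $1-3e^{-t}$,
\[
G\le Cm\min\left\{\sqrt{\frac{(h+\ln m)\,t}{m}},\ \left(\frac{t^2}{m}\right)^{1/7}\right\}.
\]
\end{theorem}

The first bound is elementary. It is close in spirit to the result of \citet{mw} on predicting a coordinate from a few others, and its proof uses coloring as in \citet{janson}.

The second bound is the main one, and it has no analogue for votes with arbitrary real weights. For instance, in $\mathbb{R}^2$ take $\mathbf u$ orthogonal to $\sum_iy_i\x_i$ and $K(\x,\x')=-\langle\mathbf u,\x\rangle\langle\mathbf u,\x'\rangle$. The weighted vote $\sum_iy_iK(\x,\x_i)$ is identically zero, yet leaving out example $j$ gives the vote $y_j\langle\mathbf u,\x_j\rangle^2$. The cause is a weight matrix of low rank with a negative diagonal. We will show that this is essentially the only way to gain an advantage. The first lemma limits it for weights in $\{0,1\}$. It combines the polynomial argument for two-distance sets \citep{lrs} with the trace bound on rank \citep[see][]{alon}.

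\begin{lemma}\label{lem:rank}
Let $\mathbf P$ be a real $N\times N$ matrix of rank at most $r$. Suppose that for each $j$ the off-diagonal part of row $j$ is within Euclidean distance $\rho_j$ of a $0/1$ vector, and that $P_{jj}<-\rho_j$. Then $N\le2(r^2+r)$.
\end{lemma}

\begin{proof}
Let $\kappa_j=-P_{jj}$ and $Z_{ji}=P_{ji}(P_{ji}-1)/(\kappa_j(1+\kappa_j))$. The matrix $\mathbf Z$ has unit diagonal and rank at most $r^2+r$. If a number $p$ is at distance $a$ from $0$ or $1$, then $|p(p-1)|\le a(1+a)$. Hence the off-diagonal part of row $j$ of $\mathbf Z$ has norm at most $\rho_j(1+\rho_j)/(\kappa_j(1+\kappa_j))\le1$. Therefore
\[
N^2=(\operatorname{tr}\mathbf Z)^2\le\operatorname{rank}(\mathbf Z)\,\|\mathbf Z\|_{\mathcal F}^2\le(r^2+r)\,2N.\qedhere
\]
\end{proof}

The second lemma shows that linearly independent votes are unlikely to be nearly tied together. It is a variant of an inequality of \citet{halasz}. The Brascamp--Lieb inequality was used for related small ball estimates by \citet{rv}.

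\begin{lemma}\label{lem:ball}
Let $\mathbf M$ be a matrix with $p$ rows, whose columns are partitioned into $q$ groups. Suppose that, restricted to any group, each row is at distance at least $1$ from the span of the other rows. Then for every $\boldsymbol\theta\in\mathbb{R}^p$,
\[
\Pr\big[\|\mathbf M\s-\boldsymbol\theta\|_\infty\le1\big]\le(C/\sqrt q)^p.
\]
\end{lemma}

\begin{proof}
Let $\mathbf m_i$ be the columns and let $\boldsymbol\zeta$ be standard Gaussian in $\mathbb{R}^p$. Then
\begin{align}
\Pr\big[\|\mathbf M\s-\boldsymbol\theta\|_\infty\le1\big]
&\le e^{p/2}\,\E\, e^{-\|\mathbf M\s-\boldsymbol\theta\|_2^2/2}
\le e^{p/2}\,\E\prod_i|\cos\langle\boldsymbol\zeta,\mathbf m_i\rangle|\label{eq:fourier}\\
&\le e^{p/2}\max_{U}\ \E\prod_{i\in U}|\cos\langle\boldsymbol\zeta,\mathbf m_i\rangle|^q,\label{eq:holder}
\end{align}
where $U$ ranges over the groups. The second inequality in~\eqref{eq:fourier} uses the Gaussian characteristic function, and~\eqref{eq:holder} is H\"older's inequality.

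Fix $U$ and let $\boldsymbol\Sigma=\sum_{i\in U}\mathbf m_i\mathbf m_i^T$. The diagonal entries of $\boldsymbol\Sigma^{-1}$ are the inverse squares of the distances in the hypothesis, so $\operatorname{tr}\boldsymbol\Sigma^{-1}\le p$. The density of $\boldsymbol\zeta$ is at most $\det(\mathbf I+\boldsymbol\Sigma^{-1})^{1/2}\le e^{p/2}$ times that of $\boldsymbol\zeta_0+\boldsymbol\Sigma^{-1/2}\boldsymbol\zeta_1$, where $\boldsymbol\zeta_0,\boldsymbol\zeta_1$ are independent standard Gaussians. We make this substitution and condition on $\boldsymbol\zeta_0$.

Discard zero columns and write $\boldsymbol\Sigma^{-1/2}\mathbf m_i=\sqrt{c_i}\,\mathbf u_i$ with $\|\mathbf u_i\|_2=1$. Then $\sum_ic_i\mathbf u_i\mathbf u_i^T=\mathbf I$, so $c_i\le1$ and $\sum_ic_i=p$. By (F3), it suffices to prove $\E f_i(Z)\le C/\sqrt q$ for
\[
f_i(z)=|\cos(\langle\boldsymbol\zeta_0,\mathbf m_i\rangle+\sqrt{c_i}\,z)|^{q/c_i}.
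\]
Since $|\cos a|\le e^{-\operatorname{dist}(a,\pi\mathbb{Z})^2/2}$, we have $f_i(z)\le\sum_{a\in\Lambda}e^{-q(z-a)^2/2}$ for an arithmetic progression $\Lambda$ of step $\pi/\sqrt{c_i}\ge\pi$. Hence
\[
\E f_i(Z)\le(1+q)^{-1/2}\sum_{a\in\Lambda}e^{-qa^2/(2+2q)}\le C/\sqrt q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:votes}]
We show that each of the two bounds holds with probability at least $1-3e^{-t}$.

\medskip\noindent\emph{First bound.}
We may assume $t\le m$. Let $w=\lceil\max\{4h,16\ln m\}\rceil$. Given indices $j_1,\dots,j_u$, start from $H=\emptyset$ and, at step $a$, add to $H$ the $w$ smallest elements of $J_{j_a}\setminus H$. Call the sequence admissible if there are always enough elements. For an admissible sequence, $g_{j_1}=\dots=g_{j_u}=0$ forces each of $u$ disjoint sets of size $w$ to contain fewer than $w/4$ plus signs. This has probability at most $e^{-uw/8}$. There are at most $m^u\le e^{uw/16}$ sequences of length $u$. So with probability at least $1-e^{-t}$, this happens for no sequence of length $\lceil16t/w\rceil$.

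On this event, take a maximal admissible sequence of indices with $g_j=0$. Its set $H$ has at most $16t$ elements and belongs to a fixed list of at most $2e^t$ sets. For any set $H$ in the list, define $g^H_j=g_j$ if $|J_j\setminus H|<w$, and $g_j^H=1$ otherwise. By maximality, $g_j=g_j^H$ for all $j$ at the realized $\s$ and $H$.

Now fix $H$ in the list. Each $g_j^H$ depends on fewer than $w$ signs outside $H$, and not on $s_j$. Every subgraph of the resulting dependency graph on $[m]\setminus H$ has average degree less than $2w$, so the graph has a proper coloring with $2w$ colors. For a color class $I$, the values $(g^H_j)_{j\in I}$ do not depend on $(s_j)_{j\in I}$. By Hoeffding's inequality, $\sum_{j\in I}s_jg_j^H\le\sqrt{6|I|t}$ except with probability $e^{-3t}$. A union bound over the list and over at most $m\le e^t$ nonempty classes costs $2e^{-t}$. Summing over the classes gives $G\le16t+\sqrt{12wmt}$.

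\medskip\noindent\emph{Second bound.}
Let $L=\lfloor(m/t^2)^{1/7}\rfloor$. We may assume $L\ge9$, and we must show $G\le Cm/L$. Put $r=\lceil Lt\rceil\le2Lt$. Let $\mathbf J_j\in\{0,1\}^m$ be the indicator vector of $J_j$, so that
\[
g_j=\one[v_j\ge0],\qquad v_j=\langle\mathbf J_j,\s\rangle+|J_j|-2h.
\]

We use auxiliary randomness $\omega$, independent of $\s$, as in the random partition argument of \citet{peres}. It consists of a uniform set $\Gamma\subset[m]$ of $r$ reference indices, and of an assignment of each index of $[m]$, independently and uniformly, to one of $L^4$ numbered blocks. Consecutive blocks are merged into $L^2$ groups of $L^2$ blocks each. For $j\notin\Gamma$ and $U\subseteq[m]$, let
\begin{equation}\label{eq:dist}
D_j(U)=\min_{\boldsymbol\lambda\in\mathbb{R}^\Gamma}\Big\|\Big(\mathbf J_j-\sum_{i\in\Gamma}\lambda_i\mathbf J_i\Big)\Big|_{U\setminus\{j\}}\Big\|_2 .
\end{equation}
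The function $D_j^2$ is superadditive over disjoint sets. Let $\rho_j$ be the value of $D_j$ on the block containing $j$, and let $\Delta_j$ be its smallest value on a group. Call $j\notin\Gamma$ \emph{tied} if $|v_j|<\Delta_j$, and \emph{heavy} if $\Delta_j<\sqrt L\rho_j$.

\smallskip\noindent\emph{Step 1: few indices are tied.}
Fix the blocks and a set $I$ of $r+1$ indices. For $j\in I$, compute $\Delta_j$ with $\Gamma=I\setminus\{j\}$, and let $N(I)$ be the number of $j\in I$ that are then tied. Let $T\subseteq I$. If $\Delta_j=0$ for some $j\in T$, that index is not tied. Otherwise, the rows $\mathbf J_j/\Delta_j$, $j\in T$, satisfy the hypothesis of Lemma~\ref{lem:ball} with $q=L^2$. Indeed, restoring coordinate $j$ in~\eqref{eq:dist} and shrinking the span can only increase the distance. So all of $T$ is tied with probability at most $(C/L)^{|T|}$. Expanding the product gives
\[
\E_{\s}\,e^{N(I)}=\E_{\s}\prod_{j\in I}\big(1+(e-1)\one[j\text{ tied}]\big)\le e^{C(r+1)/L}\le e^{Ct}.
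\]
Let $\bar N$ be the average of $N(I)$ over $I$ and the blocks. By the inequalities of Jensen and Markov, $\bar N\le Ct$ except on a set of $\s$ of probability $e^{-t}$. Outside that set,
\begin{equation}\label{eq:tied}
\E_\omega|\{j\text{ tied}\}|=\frac{m-r}{r+1}\,\bar N\le\frac{Cm}{L}.
\end{equation}

\smallskip\noindent\emph{Step 2: few indices are heavy.}
Fix $\Gamma$ and $j\notin\Gamma$. The values of $D_j$ on the blocks are exchangeable. They are independent of the block to which $j$ is assigned, because~\eqref{eq:dist} omits coordinate $j$. Select the $2L^3$ blocks with the largest values, breaking ties at random. They form a uniformly random set of blocks. The number of selected blocks in a given group is hypergeometric with mean $2L$, so it is less than $L$ with probability at most $e^{-L/4}$. The block of $j$ is selected with probability $2/L$. If it is not selected and every group contains at least $L$ selected blocks, superadditivity gives $\Delta_j^2\ge L\rho_j^2$. Hence
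\begin{equation}\label{eq:heavy}
\E_\omega|\{j\text{ heavy}\}|\le m\big(2/L+L^2e^{-L/4}\big)\le Cm/L.
\end{equation}

\smallskip\noindent\emph{Step 3: decomposition of the votes.}
Fix $\omega$ and a block $B$. For $j\in B\setminus\Gamma$, let $\mathbf P_j\in\mathbb{R}^B$ be the restriction to $B$ of a combination $\sum_i\lambda_i\mathbf J_i$ that attains $D_j(B)$. These vectors span a space of dimension at most $r$. Set
\[
\kappa_j=-P_{jj},\qquad\mathbf Q_j=\mathbf J_j|_B-\mathbf P_j-\kappa_j\mathbf e_j ,
\]
where $\mathbf e_j$ is the $j$th basis vector. Since $j\notin J_j$, we have $Q_{jj}=0$ and $\|\mathbf Q_j\|_2=\rho_j$. Call $j$ \emph{self-voting} if $\kappa_j>\rho_j$. Apply Lemma~\ref{lem:rank} to the principal submatrix of $(P_{ji})$ on the self-voting indices. Summing over blocks gives
\begin{equation}\label{eq:self}
|\{j\text{ self-voting}\}|\le2L^4(r^2+r)\le16L^6t^2\le16m/L .
\end{equation}

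Let $\mathbf N$ have rows $\mathbf Q_j/\rho_j$, with a zero row when $\rho_j=0$. Let $\boldsymbol\Pi$ project onto its top $r$ right singular vectors, or be the identity if $|B|\le r$. Since $\|\mathbf N\|_{\mathcal F}^2\le|B|$, we have $\|\mathbf N(\mathbf I-\boldsymbol\Pi)\|_2^2\le|B|/t$. Write
\begin{equation}\label{eq:decomp}
v_j=\hat v_j+\xi_j+\kappa_js_j,\qquad\xi_j=\langle\mathbf Q_j,(\mathbf I-\boldsymbol\Pi)\s_B\rangle,
\end{equation}
and put $\hat g_j=\one[\hat v_j\ge0]$. Call $j$ \emph{noisy} if $|\xi_j|>\sqrt L\rho_j/2$. By (F2), $\|\mathbf N(\mathbf I-\boldsymbol\Pi)\s_B\|_2\le6\sqrt{|B|}$ except with probability $e^{-3t}$. In that case $B$ has at most $144|B|/L$ noisy indices.

Given the signs outside $B$, each $\hat v_j$ is a constant plus $\langle\mathbf P_j+\boldsymbol\Pi\mathbf Q_j,\s_B\rangle$. The vectors $\mathbf P_j+\boldsymbol\Pi\mathbf Q_j$ lie in a space of dimension at most $2r$. By (F1), $(\hat g_j)_{j\in B\setminus\Gamma}$ therefore belongs to a set of at most $(m+1)^{2r}\le e^{4rt}$ patterns that does not depend on $\s_B$. Hoeffding's inequality and a union bound give $\sum_{j\in B\setminus\Gamma}s_j\hat g_j\le\sqrt{14|B|rt}$, except with probability $e^{-3t}$.

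Summing over blocks, for each $\omega$ we have, except with probability $2L^4e^{-3t}$,
\begin{equation}\label{eq:blocks}
|\{j\text{ noisy}\}|\le\frac{144m}{L}\qquad\text{and}\qquad\sum_{j\notin\Gamma}s_j\hat g_j\le\sqrt{14L^4mrt}\le\frac{6m}{L}.
\end{equation}

\smallskip\noindent\emph{Step 4: comparison.}
Suppose that $j\notin\Gamma$ is not tied, heavy, self-voting or noisy. Then $|v_j|\ge\sqrt L\rho_j$ and $|\xi_j|+\kappa_j\le(\sqrt L/2+1)\rho_j$, where $\sqrt L/2+1<\sqrt L$. If $s_j=1$ and $v_j\ge0$, Equation~\eqref{eq:decomp} gives $\hat v_j\ge v_j-|\xi_j|-\kappa_j\ge0$. If $s_j=-1$ and $v_j<0$, it gives $\hat v_j\le v_j+|\xi_j|+\kappa_j<0$. It follows that $s_jg_j\le s_j\hat g_j$ in all cases. Thus, whenever~\eqref{eq:blocks} holds, Inequality~\eqref{eq:self} and $r\le2m/L$ yield
\begin{equation}\label{eq:final}
G\le Cm/L+|\{j\text{ tied}\}|+|\{j\text{ heavy}\}| .
\end{equation}
By Markov's inequality, the set of $\s$ for which~\eqref{eq:blocks} fails with $\omega$-probability more than $1/L$ has probability at most $2L^5e^{-3t}\le2e^{-t}$. Take $\s$ outside this set and satisfying~\eqref{eq:tied}. Since $G$ does not depend on $\omega$, we may average over $\omega$, using~\eqref{eq:final} when~\eqref{eq:blocks} holds and $G\le m$ otherwise. With~\eqref{eq:tied} and~\eqref{eq:heavy}, this gives $G\le Cm/L$.
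\end{proof}

We can now state the generalization bound. Because it is uniform, it applies to any algorithm that chooses $K$ and $k$ from the sample, whatever objective that algorithm optimizes.

\begin{theorem}\label{theo:main}
Let $\mathcal K$ have comparison dimension $V$. Let $n\ge2$, $\delta\in(0,1)$ and $t=(V+1)\ln n+\ln(1/\delta)$. For every distribution $P$, with probability at least $1-\delta$, all $K\in\mathcal K$ and all odd $k<n$ satisfy
\[
\risk(K,k)\le\loo(K,k)+C\min\left\{\sqrt{\frac{(k+\ln n)\,t}{n}},\ \left(\frac{t^2}{n}\right)^{1/7}\right\}.
\]
\end{theorem}

\begin{proof}
Denote the last term by $\epsilon_k$. Draw $n$ independent test examples, and let $G_{K,k}$ be the number of test errors minus the number of leave-one-out errors. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Hence the probability that the claim fails is at most
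\begin{equation}\label{eq:sym}
2\Pr\big[\exists K,k:\ G_{K,k}>n\epsilon_k-1\big].
\end{equation}
Condition on the set of all $2n$ marked examples. The vector $\s$ that indicates the training examples is uniform subject to $\sum_js_j=0$. We may take its coordinates to be independent, at the price of a factor $2n+1$ in~\eqref{eq:sym}.

Each $K$ gives every point $j$ a ranking of the other $2n-1$ points. By (F1), the family $\mathcal K$ produces at most $(8n^3+1)^V$ systems of rankings. Fix one of them and fix $k$. Let $J_j$ be the set of points of label $y_j$ that precede, in the ranking of $j$, the $h$th training point of label $-y_j$. If there is no such training point, let $J_j$ contain all other points of label $y_j$. When $\sum_js_j=0$, the training points other than $j$ classify $j$ correctly exactly when $J_j$ contains at least $h$ training points. So $G_{K,k}=\sum_js_jg_j$, with $g_j$ as in Theorem~\ref{theo:votes}.

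Split this sum by label. Given the signs of one class, the sets $J_j$ of the other class are fixed, so Theorem~\ref{theo:votes} applies to that other class. We use it with $m=2n$, padding with indices whose sets are empty, and with $t'=C_0t$ for a large constant $C_0$. If $C$ is large enough, a union bound shows that~\eqref{eq:sym} is at most
\[
2\,(2n+1)\,(8n^3+1)^V\cdot n\cdot6e^{-t'}\le\delta.\qedhere
\]
\end{proof}

The bound is necessarily one-sided. For $k=n-1$ and balanced classes, the sample is exactly balanced with probability of order $n^{-1/2}$, and then $\loo=1$ while $\risk=1/2$. One side is enough for learning.

\begin{corollary}
Let $(\hat K,\hat k)$ minimize $\loo$ over $\mathcal K$ and all odd $k<n$, and let $\risk_{n-1}$ denote the risk with $n-1$ training examples. For every distribution,
\[
\E\,\risk(\hat K,\hat k)\le\inf_{K,k}\E\,\risk_{n-1}(K,k)+C\left(\frac{(V+1)^2\ln^2n}{n}\right)^{1/7}.
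\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{theo:main} with $\delta=1/n$, and use $\E\,\loo(K,k)=\E\,\risk_{n-1}(K,k)$ for each fixed pair $(K,k)$.
\end{proof}

We turn to the three families considered by \citet{nicolae}, where $\x$ lies in the unit ball of $\mathbb{R}^d$ and $\A\in\mathbb{R}^{d\times d}$ is learned.

\begin{example}
Let $K^1_\A(\x,\x')=1-(\x-\x')^T\A(\x-\x')$, with $\A$ positive semidefinite. Each comparison is a homogeneous linear inequality in $\A$, so $V\le d(d+1)/2$.
\end{example}

\begin{example}
Let $K^2_\A(\x,\x')=\x^T\A\x'$, with $\A$ arbitrary. For the same reason, $V\le d^2$.
\end{example}

\begin{example}
Let $K^3_\A(\x,\x')=\exp\big(-(\x-\x')^T\A(\x-\x')/(2\sigma^2)\big)$, with $\A$ positive semidefinite. It ranks points as $K^1_\A$ does, so $V\le d(d+1)/2$.
\end{example}

For all three families, $d^2\min\{k,d^2\}$ examples thus suffice at constant accuracy, up to logarithmic factors. A count of the parameters would suggest that $d^2$ examples are enough. The next theorem shows that they are not.

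\begin{theorem}\label{theo:lower}
There are constants $c,n_0>0$ with the following property. Let $n\ge n_0$, let $k\le n/10$ be odd, and consider either of two cases:
\begin{enumerate}
\item[(a)] the family is $\{K^2_\A\}$ and $n\ln^4n\le c\,d^2\min\{k,d^2\}$;
\item[(b)] the family is $\{K^1_\A\}$ or $\{K^3_\A\}$ and $n\ln^4n\le c\,d^2\min\{k,\sqrt d\}$.
\end{enumerate}
Then there is a distribution for which, with probability at least $1/2$, some similarity $K$ in the family has $\loo(K,k)=0$ and $\risk(K,k)>1/2$.
\end{theorem}

\begin{proof}
Let $k_0=k$ in case (a) and $k_0=\min\{k,\sqrt d\}$ in case (b). Let $b=2^\ell$ be the largest power of two not exceeding
\[
\max\big\{1,\ \min\{\sqrt n,\ k_0/(32\ln^2n)\}\big\},
\]
and let $D=b+\lceil6\ln n\rceil$. If $\ell\ge1$, then $\ell D\le8b\ln^2n\le k/4$. So $\ell D\le h-1$ in all cases.

\smallskip\noindent\emph{Step 1: a sparse graph.}
We construct a graph whose adjacency matrix is the identity plus a matrix of low rank. Its vertices, called main points, are the triples $x=(\nu,u,v)$ with $\nu\in[\lceil4n/b^2\rceil]$ and $u,v\in\{0,1\}^\ell$. Their number $M$ lies between $4n$ and $5n$. Define
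\begin{align*}
E_0(x)&=\{(\nu,u',v'):v'=v\},\\
E_i(x)&=\{(\nu,u',v'):u'_{<i}=u_{<i},\ u'_i\ne u_i,\ v'_{\ge i}=v_{\ge i}\}\qquad(1\le i\le\ell),
\end{align*}
and let $J(x)=\bigcup_{i\ge1}E_i(x)\setminus E_0(x)$. The sets $E_1(x),\dots,E_\ell(x)$ are disjoint, avoid $x$, and cover $E_0(x)\setminus\{x\}$. Therefore
\begin{equation}\label{eq:identity}
\one_{J(x)}=\sum_{i=1}^\ell\one_{E_i(x)}-\one_{E_0(x)}+\one_{\{x\}}.
\end{equation}
The relation $x'\in J(x)$ is symmetric, and each $E_i(x)$ has at most $b$ points. For fixed $i$, there are at most $2M/b$ distinct sets $E_i(x)$. We give them distinct names $(\alpha_i(x),\beta_i(x))\in[q]^2$, where $q=\lceil\sqrt{2M/b}\,\rceil$.

\smallskip\noindent\emph{Step 2: the distribution.}
Spread mass $0.7$ uniformly over the main points. Spread mass $0.1$ uniformly over the triples $(i,\beta,z)$ with $0\le i\le\ell$, $\beta\in[q]$ and $z\in[0,1]$; those with given $(i,\beta)$ form a pool. Spread mass $0.1$ uniformly over base points $(*,z)$, $z\in[0,1]$. All these points have label $1$. The remaining mass $0.1$ is on a single point $o$ of label $-1$.

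Let $N(E)$ be the number of training examples in a set $E$. For large $n$, the following events hold together with probability at least $1/2$, by Chernoff bounds.
\begin{itemize}
\item $N(E_i(x))\le D$ for all $i$ and $x$. There are at most $2M$ such sets, and each count has mean at most $b/4$, so it exceeds $D$ with probability at most $(e/4)^D\le n^{-2}$.
\item Each pool contains at least $D$ examples. Its expected count is at least a constant times $\sqrt{nb}/\ln n$, which is much larger than $D$.
\item The base and the point $o$ each contain at least $h+1$ examples, and all sampled values of $z$ are distinct and lie in $(0,1)$.
\end{itemize}

\smallskip\noindent\emph{Step 3: the neighborhoods.}
Given such a sample, choose thresholds $a_i[\alpha,\beta]\in[0,1]$ and $a_*\in[0,1]$, different from all sampled $z$, as follows. If $(\alpha,\beta)$ names the set $E$ at level $i$, the number of examples in pool $(i,\beta)$ with $z<a_i[\alpha,\beta]$ is $N(E)$ for $i=0$, and $D-N(E)$ for $i\ge1$. The number of base examples with $z<a_*$ is $h-1-\ell D$. For a main point $x$, define the scores
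\begin{align*}
\Phi(x,(i,\beta,z))&=a_i[\alpha_i(x),\beta]-z-2\cdot\one[\beta\ne\beta_i(x)],\\
\Phi(x,(*,z))&=a_*-z,\qquad\qquad\Phi(x,o)=0 .
\end{align*}
We will find a similarity with two properties.
\begin{enumerate}
\item[(i)] A main point $x$ ranks before $o$ the points of $J(x)$, the non-main points with $\Phi(x,\cdot)>0$, and possibly $x$ itself. It ranks all other positive examples after $o$.
\item[(ii)] A non-main point ranks all non-main points of its own label before all points of the opposite label.
\end{enumerate}
By~\eqref{eq:identity}, the number of examples that a main point $x$ ranks before $o$, not counting copies of $x$, is
\[
N(J(x))+\sum_{i=1}^\ell\big(D-N(E_i(x))\big)+N(E_0(x))+(h-1-\ell D)=h-1+N(\{x\}).
\]
If $x$ occurs in the sample, it receives at least $h$ positive votes, even when it is left out. If it does not occur, it receives $h-1$ positive and $h$ negative votes. By (ii), non-main examples are classified correctly when left out. Hence $\loo=0$ and $\risk\ge0.7(1-n/M)>1/2$.

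\smallskip\noindent\emph{Step 4: embedding in $\mathbb{R}^d$.}
For a main point, let $\phi(x)$ consist of a constant $1$ and the one-hot codes of all $(i,\alpha_i(x))$ and all $(i,\beta_i(x))$. For a non-main point, let $\psi(x')$ consist of the one-hot code of its pool or of the base, and of $z$; these coordinates are zero at $o$. Add one coordinate to $\psi$ to make $\|\psi\|_2$ constant. The norm $\|\phi\|_2$ is already constant. Then
\[
\Phi(x,x')=\phi(x)^T\mathbf B\,\psi(x'),
\]
where only $\mathbf B$ depends on the sample. Both maps have dimension at most $Cq\ln n$, and
\[
(q\ln n)^2\le C\frac{n\ln^2n}{b}\le C\Big(\sqrt n\ln^2n+\frac{n\ln^4n}{k_0}\Big).
\]
By taking the constant $c$ of the statement small, we make $q\ln n$ as small a fraction of $d$ as we wish.

In case (a), note that each of the $\ell+2$ terms in~\eqref{eq:identity}, evaluated at $x'$, tests whether a function of $x$ equals a function of $x'$. Apply (F4) to an orthonormal basis indexed by the possible values, with $\eta=1/(3(\ell+2))$. Replacing each term by the resulting inner product and subtracting $1/2$ gives a matrix $F(x,x')$ of rank at most $C\ln^4n\le Cq$. It is positive for $x'\in J(x)$ and negative for all other main $x'$. For a main point $x$, let $K(x,x')$ be $F(x,x')$ or $\Phi(x,x')$, according to whether $x'$ is main or not. For a non-main point $x$, let $K(x,x')$ indicate that the labels agree. Then (i) and (ii) hold. Moreover, $K(x,x')=\tilde\phi(x)^T\tilde{\mathbf B}\tilde\psi(x')$ for fixed bounded maps of dimension at most $Cq\ln n$. Embed $x$ as $(\tilde\phi(x),\tilde\psi(x))$, and let $\A$ have $\tilde{\mathbf B}$ as its upper right block and zeros elsewhere.

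In case (b), let $\theta=1/(4(\ell+1)b)$. The adjacency matrix $\mathbf J$ of the graph has norm at most $\ell b$, so $\mathbf I+2\theta\mathbf J$ is a Gram matrix of unit vectors. By (F4), there are unit vectors $\mathbf p_x$ such that $\langle\mathbf p_x,\mathbf p_{x'}\rangle$ is greater than $\theta$ for $x'\in J(x)\cup\{x\}$ and smaller than $\theta$ otherwise. Their dimension is at most $Cb^2\ln^3n\le d/2$ for large $n$. Embed a main point as $(\mathbf p_x,0,\phi(x),0)$, and a non-main point of label $y$ as $(0,y\sqrt{1-2\theta},0,\psi(x'))$. Let $\A$ be block diagonal, equal to the identity on the first two components and to
\[
\eta\begin{pmatrix}\|\mathbf B\|_2\,\mathbf I&\mathbf B\\\mathbf B^T&\|\mathbf B\|_2\,\mathbf I\end{pmatrix}
\]
on the last two. This matrix is positive semidefinite. As $\eta\to0$, the squared distances are
\begin{itemize}
\item $2-2\langle\mathbf p_x,\mathbf p_{x'}\rangle+O(\eta)$ between main points;
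\item $2-2\theta+\eta(\mu-2\Phi(x,x'))$ between a main and a non-main point, where $\mu$ does not depend on the points;
\item $(y-y')^2(1-2\theta)+O(\eta)$ between non-main points.
\end{itemize}
So (i) and (ii) hold for small $\eta>0$.

In both cases the embedding does not depend on the sample. We pad it with zeros to dimension $d$ and scale it into the unit ball, which changes no ranking.
\end{proof}

Rescaling $\A$ does not change the rankings either, so a bound on $\|\A\|_2$ does not prevent this overfitting. Nor is the learning problem itself hard. With one more coordinate holding the label, the same family also contains a similarity with $\loo=\risk=0$, and the leave-one-out error cannot tell the two apart. Theorem~\ref{theo:lower} is a limit of this criterion and does not apply to every learner. For example, a learner may set aside validation examples and never use them as neighbors.

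\section{Conclusion}

We have related the risk of the $k$-NN classifier with a learned similarity to its leave-one-out error on the data used for learning. Up to logarithmic factors, $V\min\{k,V\}$ examples are sufficient at constant accuracy, and bilinear similarities show that they are necessary. The number of neighbors therefore multiplies the cost of learning the similarity until that cost reaches $V^2$, where the square comes from the fact that voting weights take only two values. Two questions are not settled here. We do not know the best dependence on the accuracy, and we do not expect the exponent $1/7$ to be optimal. For Mahalanobis distances our bounds match when $k\le\sqrt d$, and positive semidefiniteness may reduce the cost for larger $k$.

\end{document}
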